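# Scaling Laws for In-Context Regression with Untied Layers: Trading Depth for Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the entire learning curve, up to logarithmic factors, of a deep linear attention model whose $L$ layers have separate weights and are trained jointly by gradient flow on in-context regression. For smooth power-law spectra with source exponent $\beta$, and from generic isotropic initial weights, we prove matching upper and lower bounds
$$\mathcal L(t,L)=\tilde\Theta\Big(t^{-\frac{\beta}{2+\beta}}+(Lt)^{-\frac{\beta}{3+\beta}}+L^{-2\beta}\Big).$$
The law $t^{-\beta/(2+\beta)}+L^{-\beta}$ of Bordelon, Letey and Pehlevan describes exactly balanced layers. A polynomially small imbalance doubles its depth exponent and opens a second training phase, in which the loss depends only on the product of depth and time. With a width bottleneck $N$, capacity exponent $\nu$ and $\beta<1$, every shape $N^{\nu/2}\le L\le N^{\nu}$ is then compute optimal. The proof rests on a sharp repulsion inequality between the step sizes of different layers.

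## 1 Introduction

The loss of a transformer falls predictably with its size and training budget (Kaplan et al., 2020; Hoffmann et al., 2022). The role of its shape is less well understood. Kaplan et al. found that the loss changes little over a wide range of depth-to-width ratios, and models are often scaled with this ratio held fixed.

Bordelon et al. (2026) gave a solvable model in which shape can be studied: deep linear attention trained for in-context learning (ICL) of regression. They obtained a sum of separate power laws in time, width, depth and context length, and a single optimal shape $L\propto N^\nu$. Their model therefore predicts a strong sensitivity to shape.

> **Q1: Why should many shapes be equally good?** Can training dynamics couple the resources in a scaling law so that a whole range of aspect ratios is compute optimal?

Their analysis ties the weights across layers. It extends to untied layers that start exactly equal, since these stay equal and the dynamics remain one dimensional. From any other start, one faces a nonconvex flow of $L$ interacting layers, with saddle points at which layers coincide.

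> **Q2: What is the scaling law when layers can differ?** Does gradient flow find better in-context algorithms than repeated identical steps, and how does the time needed grow with depth?

### 1.1 Contributions

1. We prove a two-sided scaling law for the untied model, uniformly in depth and time (Results 1 and 2). Its term $(Lt)^{-\beta/(3+\beta)}$ cannot be seen by studying one bottleneck at a time.
2. We show that the initial separation of the layers enters only through its logarithm. The balanced law is thus unstable.
3. We add a random projection to width $N$ and obtain the joint law in time, width and depth (Result 3).
4. We show that $L=N^a$ is compute optimal exactly when $\nu/2\le a\le\nu$ (Result 4). This includes a fixed aspect ratio whenever $1<\nu\le2$.

### 1.2 Related Works

**Solvable Models of Scaling Laws.** Random projection models describe the tradeoff between width and time (Bordelon et al., 2024; Paquette et al., 2024). Watanabe et al. (2026) find depth-dependent time exponents in deep linear networks, where depth changes the parameterization but not the function class. We take the architecture, the rotated data, the reduction to scalar weights and the exponent $\beta/(2+\beta)$ from Bordelon et al. (2026).

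**Optimal Algorithms at Fixed Depth.** The rate $L^{-2\beta}$ for the best $L$-step gradient method is classical; see Velikanov and Yarotsky (2022) and the references there. Gatmiry et al. (2024b) construct attention weights that run the Chebyshev iteration. Peng et al. (2026) compute the best degree-$L$ filter for the present task using Jacobi polynomials, and measure the depth exponents of trained models. These works do not bound training time.

**Training Dynamics of Linear Attention.** Linear attention can implement preconditioned gradient descent (von Oswald et al., 2023; Ahn et al., 2023). Convergence of training is known for one layer (Zhang et al., 2024) and for tied layers (Gatmiry et al., 2024a). The closest dynamical result is that of Chen et al. (2026), who loop two distinct layers and also allow random input scales. They show that splitting two equal steps lowers the loss, and they bound hitting times at fixed depth. For unrolled optimizers, Takabe and Wadayama (2020) relate learned steps to Chebyshev steps, and Sambharya and Stellato (2024) show that local minimizers have distinct steps. To our knowledge, no earlier work determines the learning curve of $L$ untied layers as $L$ grows.

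## 2 Data, Architecture and Reduced Model

### 2.1 Untied Reduced-$\Gamma$ Model

A context has $P$ centered Gaussian inputs with covariance $\Sigma$, empirical covariance $\hat\Sigma$ and labels $y=\mathbf v_\star\cdot\mathbf x$. The model sees $A\mathbf x$, where $A$ is frozen and $AA^\top\propto I$. In the reduced linear attention model, layer $\ell$ has a trainable matrix $\Gamma^\ell$. The prediction is $\mathbf v^L\cdot\mathbf x$, where $\mathbf v^0=0$ and
$$\mathbf v^{\ell}=\mathbf v^{\ell-1}+L^{-1}A^\top\Gamma^\ell A\,\hat\Sigma\,(\mathbf v_\star-\mathbf v^{\ell-1}),\qquad \mathcal L=\mathbb E\,(\mathbf v_\star-\mathbf v^L)^\top\Sigma\,(\mathbf v_\star-\mathbf v^L).$$
As in Section 5.1 of Bordelon et al. (2026), the learning rate is proportional to depth:
$$\frac{d}{dt}\Gamma^\ell=-\frac L2\nabla_{\Gamma^\ell}\mathcal L,\qquad \Gamma^\ell(0)=\gamma^\ell(0)I.$$
Gradients are taken for the normalized trace inner product.

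All our data distributions are rotation invariant, so $\mathcal L$ is unchanged when every $\Gamma^\ell$ is conjugated by the same orthogonal matrix. At scalar weights the gradients therefore commute with all orthogonal matrices and are scalar. Hence $\Gamma^\ell(t)=\gamma^\ell(t)I$.

In terms of the step sizes $\eta_\ell=\gamma^\ell/L$, each setting below gives
$$\mathcal L=\int p(\lambda)^2\,d\mu(\lambda),\qquad p(\lambda)=\prod_{\ell=1}^L(1-\eta_\ell\lambda),\qquad \frac{d\eta_\ell}{dt}=-\frac1{2L}\frac{\partial\mathcal L}{\partial\eta_\ell}\tag{1}$$
for a finite measure $\mu$. We scale $A$ so that the support of $\mu$ has upper edge $1$. Limits in the input dimension are taken at fixed $L$ and $t$. The flow passes to these limits because $\mathcal L$ is a polynomial in $\eta$ whose coefficients are moments of $\mu$.

### 2.2 Data Settings

**Isotropic (ISO).** Here $\Sigma=I_D$, $\mathbf v_\star\sim\mathcal N(0,I/D)$, $A\propto I$ and $P/D\to\alpha\in[\frac12,1]$. Then $\mu$ is the rescaled Marchenko–Pastur law.

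**Randomly rotated and structured (RRS).** Each context has input covariance $O\Lambda O^\top$ and task covariance $O\Omega O^\top$. Here $O$ is Haar distributed, $\Lambda=\mathrm{diag}(\lambda_k)$ with $\lambda_k\le 1$, and $\Omega=\mathrm{diag}(\omega_k)$. For $P=\infty$ and $A=I$ we have $\mu=\sum_k\lambda_k\omega_k\delta_{\lambda_k}$. We assume that this tends to $\lambda^{\beta-1}d\lambda$ on $[0,1]$, the continuum form of the source condition.

**RRS with random gain (RRSG).** We keep the discrete spectrum $\lambda_k=k^{-\nu}$, $\lambda_k\omega_k=k^{-\nu\beta-1}$, with $\nu>1$ and $D\to\infty$. In each context the inputs are also multiplied by $\sqrt s$, leaving the labels unchanged. The gain $s$ has density proportional to $(s(1-s))^{\beta+3}$ on $(0,1)$. Rotations prevent the weights from memorizing eigenvectors, and the gain does the same for eigenvalues.

One definition covers all three settings. Let $\beta>0$ and $\varepsilon\in[0,1]$. A measure $\mu$ on $[0,1]$ is **$(\beta,\varepsilon)$-regular** with constant $K\ge1$ if:

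- **(R1)** $K^{-1}(\lambda+\varepsilon)^\beta\le\mu([0,\lambda])\le K(\lambda+\varepsilon)^\beta$ for $0\le\lambda\le1$.
- **(R2)** On $(\varepsilon,1]$, $\mu$ has a density $w$ that is positive and $C^2$ on $(\varepsilon,1)$, with $|w^{(j)}(\lambda)|\le K\,w(\lambda)\,(\lambda(1-\lambda))^{-j}$ for $j=1,2$.

The parameter $\varepsilon$ is the spectral cutoff caused by finite width or context.

## 3 Learning Curves with Untied Layers

> **Result 1: Joint Scaling Law in Depth and Time.** Let $\mu$ be $(\beta,\varepsilon)$-regular and $L\ge2$. Let the initial values $\gamma^\ell(0)\in[0,1]$ differ pairwise by at least $\delta>0$, and put $\xi=\log(4L/\delta)$. There is $C=C(\beta,K)$ such that the flow (1) satisfies, for all $t\ge1$,
> $$\xi^{-C}\le\frac{\mathcal L(t)}{t^{-\frac\beta{2+\beta}}+(Lt)^{-\frac\beta{3+\beta}}+L^{-2\beta}+\varepsilon^\beta}\le\xi^{C}.$$

The proof occupies Appendices A–C. We write $\tilde\Theta$ for equality up to powers of $\xi$. If the $\gamma^\ell(0)$ are independent and uniform on $[0,L^{-c}]$ for a fixed $c\ge0$, then $\delta\ge L^{-c-3}$ with probability at least $1-1/L$. In that case $\xi=O(\log L)$.

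> **Result 2: Learning Curves for the Three Data Settings.** Result 1 holds for RRS and RRSG with $\varepsilon=0$ and any $\beta>0$. For ISO, uniformly in $\alpha\in[\frac12,1]$,
> $$\mathcal L=\tilde\Theta\big(t^{-1/5}+(Lt)^{-1/7}+L^{-1}+(1-\alpha)\big).$$

When $\varepsilon=0$, training has three phases.

| Pretraining time | Balanced layers (Bordelon et al.) | Generic layers (Result 1) |
|---|---|---|
| $1\le t\le L^{2+\beta}$ | $t^{-\beta/(2+\beta)}$ | $t^{-\beta/(2+\beta)}$ |
| $L^{2+\beta}\le t\le L^{5+2\beta}$ | $L^{-\beta}$ | $(Lt)^{-\beta/(3+\beta)}$ |
| $t\ge L^{5+2\beta}$ | $L^{-\beta}$ | $L^{-2\beta}$ |

The law is not a sum of separate bottlenecks. At $t=L^{4+2\beta}$, the pure time term and the pure depth term both equal $L^{-2\beta}$, while the loss is larger by a factor $\tilde\Theta(L^{\beta/(3+\beta)})$.

**Outline of the mechanism.** The loss is about $S^{-\beta}$, where $S=\sum_\ell\eta_\ell$. The largest step grows at speed at most about $S^{-1-\beta}/L$. Reaching $S>L$ while $p$ stays bounded requires a step of size about $(S/L)^2$, which takes time $S^{3+\beta}/L$. This gives the middle term.

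The harder part is to show that saddles cause no further polynomial delay. We prove that two neighboring roots of $p$ repel whenever they are closer than the local spacing of Chebyshev nodes, with the asymptotically exact constant. Counting then shows that about $L/\sqrt{\eta_{\max}}$ pairs, or more, repel at every moment of the second phase. A potential built from the logarithms of the gaps bounds how long this can continue without the loss falling.

## 4 Compute Optimal Shapes

We now give RRSG a width bottleneck, in the proportional limit. Each eigenvalue $k^{-\nu}$, $k\le D$, has multiplicity $n$, and its eigenspace carries total task weight $k^{-\nu\beta-1}$, spread evenly. The matrix $A$ has $nN$ rows. We let $n\to\infty$ and then $D\to\infty$.

> **Result 3: Scaling Law in Time, Width and Depth.** For $0<\beta<1$ and $N\ge N_0(\beta,\nu)$, with constants independent of $N$,
> $$\mathcal L(t,N,L)=\tilde\Theta\Big(t^{-\frac\beta{2+\beta}}+(Lt)^{-\frac\beta{3+\beta}}+L^{-2\beta}+N^{-\nu\beta}\Big).\tag{2}$$
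> For full width, isotropic tasks (so that $\beta=1-1/\nu$) and context length $nP$, the same law holds with $P$ in place of $N$.

Results 2 and 3 are proved in Appendix D. We measure compute as in Bordelon et al. (2026), omitting the context factor: $\mathsf C=tN^2L$.

> **Result 4: A Band of Optimal Shapes.** In the finite-width setting of Result 3, let $\delta\ge L^{-c}$ for a fixed $c$. Along $L=\lceil N^a\rceil$ with $a>0$, the least loss at compute $\mathsf C$ is $\mathsf C^{-\beta/e(a)}$ up to powers of $\log\mathsf C$, where
> $$e(a)=2+\beta+\max\{2/\nu,\,1/a\}+\max\{1,\,a/\nu\}.$$
> The best exponent over all allocations of compute is $e=3+\beta+2/\nu$. It is attained exactly for $\nu/2\le a\le\nu$.

*Proof.* Up to constants, the sum in (2) is at most $\sigma^{-\beta}$ if and only if
$$N\gtrsim\sigma^{1/\nu},\qquad L\gtrsim\sigma^{1/2},\qquad tL\gtrsim\sigma^{2+\beta}(L+\sigma).$$
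This forces $\mathsf C\gtrsim\sigma^{3+\beta+2/\nu}$. Along $L\asymp N^a$, the cheapest choice is $N\asymp\sigma^{\max\{1/\nu,1/(2a)\}}$, which costs $\sigma^{e(a)}$. Finally, $\xi=O(\log\mathsf C)$. ∎

The shape $L\propto N^\nu$ is the deep end of the band. A model with the square root of that depth reaches the same loss for the same training compute, up to logarithms, and is polynomially cheaper to evaluate.

## 5 Discussion

**Conclusion.** Generic untied layers separate during training and attain the accelerated depth rate. The time this takes is inversely proportional to depth at a given loss. Depth and time are therefore interchangeable over a polynomially wide range, which gives a solvable mechanism for insensitivity to shape.

**Limitations and Future Directions.** The results concern the reduced model with noiseless labels and isotropic initial weights. Time means gradient flow time, and we do not bound the number of discrete steps needed to follow the flow. Finite width and finite context are treated separately. Condition (R2) excludes a fixed discrete spectrum without random gain. There the layers can cancel individual eigenvalues and achieve $L^{-(2+\nu)\beta}$ (Velikanov and Yarotsky, 2022), and we do not determine the training law.

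# Appendix

## A Basic Estimates for the Flow

### A.1 Notation and Identities

In Appendices A–C, the positive constants $c,C$ depend only on $\beta$ and $K$. Since $\mathcal L$ is symmetric, we relabel so that $\eta_1<\dots<\eta_L$ initially. Dots denote derivatives in the time $u=t/L$. Put
$$p_i=\prod_{\ell\ne i}(1-\eta_\ell\lambda),\qquad S=\sum_i\eta_i,\qquad\bar S=\max\{S,1\},\qquad R=\mathcal L^{-1/\beta}.$$
Then
$$\dot\eta_i=g_i:=\int\lambda\,p\,p_i\,d\mu,\qquad\dot{\mathcal L}=-2|g|^2 .$$
Expanding the products gives, for $i<j$,
$$g_j-g_i=(\eta_j-\eta_i)H_{ij},\qquad H_{ij}:=\int\lambda^2p_ip_j\,d\mu,\tag{3}$$
$$(\eta_i-1)H_{ij}+g_j=G_{ij}:=\int\lambda(1-\lambda)p_ip_j\,d\mu.\tag{4}$$

The flow exists for all time because $\int|g|^2du\le\mathcal L(0)$. By (3) it preserves the order of the steps. The steps stay nonnegative, since $g_i\ge0$ when $\eta_i\le1$. Also $\mathcal L\le\mathcal L(0)\le\mu([0,1])\le C$, so $R$ is nondecreasing and $R\ge c$.

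By (R1) there is a constant $M\ge2$ with $\mu((x/M,x])\ge cx^\beta$ for $M\varepsilon\le x\le1$. We may assume $M\varepsilon\le\frac12$, since otherwise $\mathcal L\ge\mu(\{0\})\ge c$ and Result 1 is immediate. For $x>0$ with $M\varepsilon\le x<1$, we then have
$$\int_{[0,x]}\lambda\,d\mu\ge cx^{\beta+1},\qquad w(x)\ge cx^{\beta-1}(1-x)^K.\tag{5}$$
For the second bound, (R2) shows that $w$ varies by a bounded factor on $(x/M,x]$ when $x\le\frac12$. For $x>\frac12$, integrate the bound on $w'/w$ from $\frac12$.

### A.2 The Largest Step

**Lemma 1.**

(a) $\mathcal L\ge c(1/\bar S+\varepsilon)^\beta$.

(b) $g_L\le CR^{-\beta-1}$.

(c) There is $C_1>1$ such that $\frac d{du}\eta_L^2\le-\mathcal L$ whenever $1\le\sigma\le1/(C_1\varepsilon)$, $R\le\sigma$ and $S\ge C_1\sigma$.

*Proof.* On $[0,1/(2\bar S)]$ we have $p\ge1-S\lambda\ge\frac12$. With (R1) this gives (a).

For $\lambda\le1/\eta_L$, all factors of $p$ lie in $[0,1]$. For larger $\lambda$, we have $pp_L=p_L^2(1-\eta_L\lambda)\le0$. Hence $pp_L\le e^{-S\lambda}$ on $[0,1]$. By (R1),
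$$g_L\le\frac C{\bar S}\Big(\frac1{\bar S}+\varepsilon\Big)^\beta,\qquad\mathcal L+\eta_Lg_L=\int pp_L\,d\mu\le C\Big(\frac1{\bar S}+\varepsilon\Big)^\beta.$$
The first bound and (a) give (b). Under the hypotheses of (c), the last expression is at most $C(2/(C_1\sigma))^\beta$. This is at most $\mathcal L/2$ for large $C_1$, which proves (c). ∎

### A.3 A Constraint on Bounded Residual Polynomials

**Lemma 2.**

(a) $\mathcal L\ge cL^{-2\beta}$.

(b) If $0<h\le L/\log L$ and $b=h(1+h)\le1/(M\varepsilon)$, then $\sum_i\min\{\eta_i,b\}\le CLh$.

*Proof.* Let $2\le b\le1/(M\varepsilon)$, and consider the complement of $[1/b,1]$ in the Riemann sphere. Its Green function $\mathfrak g$ with pole at infinity satisfies
$$\mathfrak g(-1/b)=\operatorname{arccosh}\Big(1+\frac4{b-1}\Big)\le\frac4{\sqrt b}.$$
Its harmonic measure at $-1/b$ has density
$$\frac{\sqrt{(2/b)(1+1/b)}}{\pi(\lambda+1/b)\sqrt{(\lambda-1/b)(1-\lambda)}}\le\frac1{\lambda\sqrt{(b\lambda-1)(1-\lambda)}}.$$

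Put $Q(z)=|bz-1|^{1/2}|1-z|^{K+1/2}|p(z)|^2$. The function $\log Q-(2L+K+1)\mathfrak g$ is subharmonic and bounded above on this domain. Its value at $-1/b$ is therefore at most its boundary average under harmonic measure (Ransford, 1995). By (5), the average of $Q$ is at most
$$\int_{1/b}^1p^2\lambda^{-1}(1-\lambda)^Kd\lambda\le Cb^\beta\mathcal L.$$
Jensen's inequality and $Q(-1/b)\ge p(-1/b)^2$ now give
$$2\sum_i\log(1+\eta_i/b)\le CL/\sqrt b+\log(Cb^\beta\mathcal L).\tag{6}$$

Taking $b=L^2$ proves (a), unless $L^2>1/(M\varepsilon)$. In that case (a) follows from Lemma 1(a).

Part (b) is trivial for $h\le1$. For $h>1$ we have $2\le b\le2h^2$, and (6) gives
$$\sum_i\min\{\eta_i,b\}\le C(L\sqrt b+b\log b)\le CLh.\qquad∎$$

## B Repulsion Below the Chebyshev Spacing

Fix $x_*\in(0,\frac12]$ with $x_*\ge\varepsilon$. Parameterize $J=[x_*,1]$ by
$$\lambda=x_*+(1-x_*)\sin^2(\theta/2),\qquad0\le\theta\le\pi.$$
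For an even integer $k$, define the increasing phase
$$\vartheta(\lambda)=2L\theta+(k+1)\log\tan(\theta/2).$$

**Lemma 3.** There is an even $k=k(K)$ with the following property. If $x_*<x<x'<1$ and $\vartheta(x')-\vartheta(x)\le2\pi$, then every real polynomial $q$ of degree at most $L-2$ satisfies
$$\int_Jq(\lambda)^2(\lambda-x)(\lambda-x')\,\lambda(1-\lambda)\,w(\lambda)\,d\lambda\ge0.$$

We compare $w$ with a weight of Bernstein–Szegő type (Szegő, 1975). We then apply the classical quadrature attached to a Blaschke product (Clark, 1972), whose short proof is included.

*Proof.* **Comparison with a rational weight.** Let
$$Y=\sqrt{(\lambda-x_*)(1-\lambda)}=\frac{d\lambda}{d\theta},\qquad W=\lambda(1-\lambda)\,w\,Y,\qquad\varphi=YW^{-1/k}.$$
Direct computation gives
$$\frac{Y''}{Y}=-\frac{(1-x_*)^2}{4Y^4}\le-\frac1{16Y^4},\qquad\Big|\frac{Y'}{Y}\Big|\le\frac1{2Y^2}.$$
Since $\lambda(1-\lambda)\ge Y^2$, (R2) gives $|(\log W)'|\le CY^{-2}$ and $|(\log W)''|\le CY^{-4}$. Hence $\varphi''/\varphi\le(-\frac1{16}+C/k)Y^{-4}$. Fix an even $k$ large enough that $\varphi$ is strictly concave.

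Let $\chi$ be the affine function that agrees with $\varphi$ at $x$ and $x'$. Then $\chi\le\varphi$ between these points and $\chi\ge\varphi$ elsewhere. By strict concavity, $\chi>0$ on all of $J$. Since $W=(Y/\varphi)^k$, the integral in the lemma is at least
$$\int_0^\pi f\,d\theta,\qquad f=q^2(\lambda-x)(\lambda-x')\,Y^k/\chi^k .$$

Regard $f$ as an even, $2\pi$-periodic function of $\theta$, and put $z=e^{i\theta}$. Its numerator is a trigonometric polynomial of degree at most $2L-2+k$. As $\chi$ is positive and affine in $\cos\theta$, it is a positive multiple of $(1-az)(z-a)/z$ for some $a\in(-1,1)$. Write $B_a(z)=(z-a)/(1-az)$. Then $f\,z^{2L}B_a^k$ extends holomorphically to the closed unit disc and vanishes at $0$.

**Choice of nodes.** Let $\theta_x<\theta_{x'}$ be the angles of $x$ and $x'$. As $a'$ ranges over $(-1,1)$, the point $B_{a'}(e^{i\theta_x})$ sweeps out the open upper half circle. We can therefore choose
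$$B=z^{2L}B_a^k\qquad\text{or}\qquad B=z^{2L}B_a^kB_{a'}$$
so that $B(e^{i\theta_x})=\pm1$.

Write $B(e^{i\theta})=e^{i\phi(\theta)}$, with $\phi$ odd and $\phi'>0$. For $0<\theta<\pi$, a factor $B_a$ contributes
$$\frac{1-a^2}{1+a^2-2a\cos\theta}\le\frac1{\sin\theta}$$
to $\phi'$, because $2a\cos\theta+(1-a^2)\sin\theta\le1+a^2$. So $\phi'\le2L+(k+1)/\sin\theta=d\vartheta/d\theta$, and $\phi(\theta_{x'})-\phi(\theta_x)\le2\pi$.

**Quadrature.** Define
$$F(y)=\sum_{\theta\in\mathbb R/2\pi\mathbb Z\,:\ e^{i\phi(\theta)}=e^{iy}}\frac{f(\theta)}{\phi'(\theta)}.$$
This function is real, continuous and $2\pi$-periodic. A change of variables gives
$$\int_0^{2\pi}F(y)e^{ijy}dy=\int_{-\pi}^\pi fB^j\,d\theta,$$
which vanishes for $j\ge1$ by the mean value property. So $F$ is constant and equals $\frac1\pi\int_0^\pi f\,d\theta$.

Evaluate $F$ at $y=\phi(\theta_x)\in\pi\mathbb Z$. The nodes are then symmetric under $\theta\mapsto-\theta$, and none lies in $(\theta_x,\theta_{x'})$. Thus $f\ge0$ at every node, and $F\ge0$. ∎

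## C Proof of the Joint Scaling Law

### C.1 Time Spent at Each Loss Level

We will fix a large constant $\kappa\ge1$ and then a small constant $c_0$. In this subsection, all other constants are independent of both. Let
$$\sigma_{\max}=c_0\min\{L^2\xi^{-14},\,1/\varepsilon\}.$$
For integers $j\ge0$ with $\sigma_j=2^j\le\sigma_{\max}$, put
$$h_j=\kappa\xi^2\sigma_j/L,\qquad\tau_j=h_j(1+h_j),\qquad u_j=\tau_j\sigma_j^{\beta+1}.$$
If such a $j$ exists, then $L\ge\xi^7/\sqrt{c_0}$. For small $c_0$ it follows that
$$\kappa^2\xi^5\tau_j\le\sigma_j,\qquad\kappa\xi(1+h_j)\le L.\tag{7}$$
In particular, Lemma 2(b) applies to every $h\le h_j$. Let $T_j=\inf\{u\ge0:R(u)\ge\sigma_j\}$ and $T_{-1}=0$.

**Proposition 4.** For each such $j$, we have $T_j-T_{j-1}\le u_j$.

*Proof.* We use induction on $j$, and drop the index from $\sigma_j,h_j,\tau_j$.

**Step 1: the largest step.** After time $T_{i-1}$ we have $R\ge c\sigma_i$. Lemma 1(b) and the induction hypothesis give
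$$\eta_L(u)\le\frac1L+C\sum_{i\le j}\tau_i\le C\tau\qquad\text{for }u\le T_{j-1}+2u_j.\tag{8}$$
Suppose, for a contradiction, that $T_j>u^\star:=T_{j-1}+u_j$. Then $R\le\sigma$ on $[0,u^\star]$. Steps 2–5 concern this time interval.

**Step 2: the total step satisfies $S\le C_2\sigma$.** Suppose that $S(u'')>C_1\sigma$. Since $S(0)\le1$, there is a last time $u'<u''$ with $S=C_1\sigma$. Lemma 1(c) and (8) give $\int_{u'}^{u''}\mathcal L\,du\le C\tau^2$. Also
$$\int_{u'}^{u''}\frac{|g|^2}{\mathcal L}\,du=\frac12\log\frac{\mathcal L(u')}{\mathcal L(u'')}\le C\xi .$$
By Cauchy–Schwarz, the displacement $d=\eta(u'')-\eta(u')$ satisfies $|d|^2\le C\xi\tau^2$.

Let $b=(\sigma/L)(1+\sigma/L)$, so that $\tau\le\kappa^2\xi^4b$. Separating the cases $d_i\le b$ and $d_i>b$ shows that
$$d_i\le\min\{\eta_i(u''),b\}+d_i^2/b.$$
Summing, and using Lemma 2(b) and (7), we get
$$S(u'')\le C_1\sigma+C\sigma+C\kappa^2\xi^5\tau\le C_2\sigma.$$

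Now set $x_*=1/(2C_2\sigma)$ and $m=\sigma^{-\beta-1}$. For small $c_0$ we have $x_*\ge M\varepsilon$. All steps are at most $1/(2x_*)$. On $[0,x_*]$, the polynomial $p$ and every $p_i$ are at least $\frac12$. By (5),
$$\int_{[0,x_*]}\lambda\,pp_i\,d\mu\ge cm,\qquad\int_{[0,x_*]}\lambda(1-\lambda)p_ip_{i+1}\,d\mu\ge cm.\tag{9}$$
We use $J$, $\theta$ and $\vartheta$ from Appendix B with this $x_*$.

**Step 3: every gap is at least $e^{-C\xi}$.** The initial gaps are at least $\delta/L$. By (3), it suffices to show that $H_{i,i+1}\ge0$ when the gap $d=\eta_{i+1}-\eta_i$ is at most $L^{-C'}$, for a large constant $C'$. This is clear if $\eta_{i+1}\le1$. Otherwise $\eta_i>\frac12$. Write
$$p_ip_{i+1}=q^2(1-\eta_i\lambda)(1-\eta_{i+1}\lambda),\qquad Q=\max_J|q|.$$
On $[0,1]$ this product is negative only between $1/\eta_{i+1}$ and $1/\eta_i$. That set lies in $J$, has length at most $2d$, and the product is at least $-Q^2d^2$ on it.

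Markov's inequality gives $|q'|\le4L^2Q$ on $J$. So $|q|\ge Q/2$ on an interval in $J$ of length $1/(8L^2)$. This contains an interval of length $cL^{-2}$ at distance at least $cL^{-2}$ from $0$, from $1$ and from $[1/\eta_{i+1},1/\eta_i]$. By (5), the smaller interval contributes at least $Q^2L^{-C}$ to $H_{i,i+1}$. Hence $H_{i,i+1}\ge Q^2(L^{-C}-Cd^2)\ge0$ for large $C'$.

**Step 4: many pairs are close.** For $\eta_i>1$ and $i<L$, put
$$\Delta_i=\vartheta(1/\eta_i)-\vartheta(1/\eta_{i+1}).$$
Call $i$ *tight* if $\Delta_i<2\pi$. Let $U$ count the tight indices, and let $U_0$ count the indices with $\eta_i\le1$. We claim that at every time
$$U_0+U\ge\frac{cL}{1+h}.\tag{10}$$

By (7), $L$ is large, so this is clear if $U_0\ge L-2$. Otherwise, Step 3 gives $\eta_{U_0+2}\ge1+e^{-C\xi}$. At $\lambda=1/\eta$ we have
$$\tan^2(\theta/2)=\frac{1-x_*\eta}{\eta-1}.$$
So $|\log\tan(\theta/2)|\le C\xi$ at both $\eta_{U_0+2}$ and $\eta_L$. Moreover, $1/\eta_L-x_*\ge1/(2\eta_L)$ and (8) give $\theta(1/\eta_L)\ge c/(1+h)$. Telescoping,
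$$2\pi(L-U_0-2-U)\le\sum_{i=U_0+2}^{L-1}\Delta_i\le2\pi L-\frac{cL}{1+h}+C\xi .$$
The terms $2\pi L$ cancel, which is why Lemma 3 needs the exact constant. By (7), $L/(1+h)\ge\kappa\xi$. For large $\kappa$ this absorbs the error terms and proves (10).

**Step 5: a potential for the gaps.** Define
$$\Psi=\sum_{i\text{ tight}}\Psi_i,\qquad\Psi_i=(\eta_i-1)\log\frac{2\pi}{\Delta_i}.$$
We have $\Delta_i=\int_{\eta_i}^{\eta_{i+1}}\rho(\eta)\,d\eta$, where
$$\rho(\eta)=\frac{2L}{\eta\sqrt{(1-x_*\eta)(\eta-1)}}+\frac{(k+1)(1-x_*)}{2(1-x_*\eta)(\eta-1)}.$$
On $1<\eta\le1/(2x_*)$, this satisfies $\rho\ge L^{-C}$ and $|\rho'|\le3\rho/(\eta-1)$. With Step 3, the first bound gives $\log(2\pi/\Delta_i)\le C\xi$. Hence $0\le\Psi\le C\xi\sigma$.

Extend $\Psi_i$ by zero when $i$ is not tight. Since $\Delta_i\to\infty$ as $\eta_i\downarrow1$, it is a Lipschitz function of time. Its derivative vanishes at almost every time at which $i$ is not tight.

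For tight $i$, write $\Delta_i$ as $\eta_{i+1}-\eta_i$ times the average of $\rho$ over the gap. Then (3) and the bound on $\rho'$ give
$$\frac d{du}\log\Delta_i\ge H_{i,i+1}-\frac{3(|g_i|+|g_{i+1}|)}{\eta_i-1}.$$
By (4), therefore,
$$\dot\Psi_i\le-G_{i,i+1}+C\xi(|g_i|+|g_{i+1}|).$$
Lemma 3, with $x=1/\eta_{i+1}$ and $x'=1/\eta_i$, shows that $(x_*,1]$ contributes a nonnegative amount to $G_{i,i+1}$. So $G_{i,i+1}\ge cm$ by (9), and Young's inequality gives
$$\dot\Psi_i\le-cm+C\xi^2(g_i^2+g_{i+1}^2)/m .$$

If $\eta_i\le1$, the integrand of $g_i$ is nonnegative, and (9) gives $g_i\ge cm$. Thus $mU_0\le C|g|^2/m$. Adding these bounds, at almost every time
$$cm\,(U_0+U)\le-\dot\Psi+C\xi^2|g|^2/m .$$

Integrate over $[T_{j-1},u^\star]$. This interval has length $\tau/m$, and on it $\int|g|^2du\le\mathcal L(T_{j-1})\le C\sigma m$. Using (10),
$$c\kappa\xi^2\sigma=\frac{c\,\tau L}{1+h}\le C\xi\sigma+C\xi^2\sigma .$$
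This is false for large $\kappa$, which completes the induction. ∎

### C.2 Matching Bounds

The constants $\kappa$ and $c_0$ are now fixed. Proposition 4 gives $T_j\le\sum_{i\le j}u_i\le2u_j$. At time $u=2u_j$, (8) and Lemma 2(b) give
$$S\le C\sum_i\min\{\eta_i,\tau_j\}\le CLh_j\le C\xi^2\sigma_j.$$
With Lemma 1(a), at the pretraining time $t_j=2Lu_j$ we obtain
$$\sigma_j\le R\le C\xi^2\sigma_j.$$

Let $\sigma(t)$ solve $\sigma^{2+\beta}(1+\sigma/L)=t$. Then
$$\sigma(t)\asymp\min\{t^{1/(2+\beta)},\,(Lt)^{1/(3+\beta)}\}.$$
Since $t_j=2\kappa\xi^2\sigma_j^{2+\beta}(1+\kappa\xi^2\sigma_j/L)$, we also have $\sigma_j\le\sigma(t_j)\le C\xi^2\sigma_j$.

Put $R_\star(t)=\min\{\sigma(t),L^2,1/\varepsilon\}$. Both $R$ and $R_\star$ are nondecreasing. By Lemmas 1(a) and 2(a), both lie between $c$ and $C\xi^{14}\sigma_{\max}$ for $t\ge1$. This settles the case $\sigma_{\max}<1$. Otherwise:

- For $1\le t\le t_0$, both lie in $[c,\,C\xi^2]$.
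- For $t_j\le t\le t_{j+1}$, both lie in $[\sigma_j,\,C\xi^2\sigma_j]$.
- After the last $t_j$, both lie in $[\sigma_{\max}/2,\,C\xi^{14}\sigma_{\max}]$.

Since $\xi>2$, we conclude that $\xi^{-C}\le R/R_\star\le\xi^C$. This is Result 1. ∎

## D Spectral Measures of the Data Settings

### D.1 Full Width: Proof of Result 2

The RRS measure $\lambda^{\beta-1}d\lambda$ is $(\beta,0)$-regular.

For ISO, $\mu$ has an atom $1-\alpha$ at zero. Its density is a constant of order one times $\sqrt{(1-\lambda)(\lambda-\lambda_-)}/\lambda$ on $[\lambda_-,1]$, where
$$\lambda_-=\Big(\frac{1-\sqrt\alpha}{1+\sqrt\alpha}\Big)^2\asymp(1-\alpha)^2.$$
So it is $(\frac12,2\lambda_-)$-regular, uniformly in $\alpha$.

For RRSG we use the following lemma. It applies to $\mu_0=\sum_kk^{-\nu\beta-1}\delta_{k^{-\nu}}$ with $\varepsilon=0$, where the edge condition holds because of the atom at $1$.

**Lemma 5.** Let $\mu_0$ be a measure on $[0,1]$ satisfying (R1) and
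$$\mu_0([1-2d,1])\le K\mu_0([1-d,1])\qquad\text{for all }d>0.\tag{11}$$
Let $\mu$ be obtained by multiplying the spectral variable by the random gain $s$. Then $\mu$ is $(\beta,\varepsilon)$-regular, with a constant depending only on $\beta$ and $K$.

*Proof.* The mass $\mu([0,\lambda])=\mathbb E\,\mu_0([0,\lambda/s])$ lies between $\mu_0([0,\lambda])$ and $K(\lambda+\varepsilon)^\beta\,\mathbb Es^{-\beta}$. This gives (R1).

Put $q=\beta+3$. The density of $\mu$ on $(0,1]$ is a multiple of $\lambda^qI_q(\lambda)$, where
$$I_r(\lambda)=\int(x-\lambda)_+^r\,x^{-2q-1}d\mu_0(x).$$
It is $C^2$, and it is positive on $(0,1)$ because (11) puts $1$ in the support of $\mu_0$.

Let $d=\lambda(1-\lambda)/2$. For (R2), it suffices to show that $I_{q-j}\le Cd^{-j}I_q$ for $j=1,2$. The part of $I_{q-j}$ with $x\ge\lambda+d$ obeys this bound pointwise. The remaining part obeys it provided that, for a constant $M'$,
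$$\mu_0((\lambda,\lambda+d))\le C\mu_0([\lambda+d,M'\lambda]).$$
For $\varepsilon<\lambda\le1/M'$, this follows from (R1) when $M'$ is large. For $\lambda>1/M'$, it follows from (11). ∎

### D.2 Finite Width or Context: Proof of Result 3

Here constants depend on $\beta$ and $\nu$. Write $c_k=k^{-\nu\beta-1}$, and for now normalize $AA^\top=(D/N)I$. Without the gain, the loss is
$$\mathbb E\operatorname{Tr}[\Lambda\Omega\,p(X)^2]=\int p^2d\mu_0,\qquad X=\Lambda^{1/2}O^\top A^\top AO\,\Lambda^{1/2}.$$

As $n\to\infty$, the matrices $\Lambda$ and $O^\top A^\top AO$ become free (Voiculescu, 1991). Multiplicative subordination (Biane, 1998) states that the conditional expectation of $z(z-X)^{-1}$ given $\Lambda$ is $\zeta(\zeta-\Lambda)^{-1}$, for a scalar function $\zeta(z)$. For a projection, and large $|z|$, this reads
$$\int\frac{z\,d\mu_0(x)}{z-x}=\sum_k\frac{c_k\zeta}{\zeta-\lambda_k},\qquad z=\zeta\,\frac{1+\psi/N}{1+\psi/D},\qquad\psi=\sum_k\frac{\lambda_k}{\zeta-\lambda_k}.\tag{12}$$
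This is the one-point relation also used by Bordelon et al. (2026).

As $D\to\infty$, the Laurent coefficients at infinity converge. So the moments converge to those of a compactly supported measure, again called $\mu_0$, which satisfies the first identity in (12) with
$$z=\zeta+\frac1N\sum_k\lambda_k+\frac1N\sum_k\frac{\lambda_k^2}{\zeta-\lambda_k}.\tag{13}$$

For full width, isotropic tasks and context length $nP$, the loss is $n^{-1}\mathbb E\operatorname{Tr}[\Sigma\,p(\hat\Sigma)^2]$. A Wishart matrix then replaces the projection, and the same relations hold with $N=P$ and $c_k=\lambda_k$. It remains to check the hypotheses of Lemma 5.

**Mass near zero.** Put $z=-y$ and $\zeta=-r$ in (13):
$$y=r\Big(1-\frac1N\sum_k\frac{\lambda_k}{r+\lambda_k}\Big).$$
The right side has positive derivative wherever it is positive, so (12) continues analytically to all $y>0$. The sum is of order $r^{-1/\nu}$ for bounded $r$. Hence $r\asymp y+N^{-\nu}$ for $0<y\le2$. Since $\beta<1$,
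$$\int\frac{y\,d\mu_0(x)}{y+x}=\sum_k\frac{c_kr}{r+\lambda_k}\asymp(y+N^{-\nu})^\beta.$$
This gives $\mu_0(\{0\})\asymp N^{-\nu\beta}$ and $\mu_0([0,y])\le C(y+N^{-\nu})^\beta$.

For $y\ge N^{-\nu}$, the upper bound shows that the range $x>M'y$ contributes at most $C(M')^{\beta-1}y^\beta$ to the integral. For large $M'$ we deduce that $\mu_0([0,M'y])\ge cy^\beta$. Together with the atom, this proves (R1) with $\varepsilon=N^{-\nu}$.

**Upper edge.** By Biane (1997), the map (13) is a homeomorphism from the closure of
$$\Big\{\operatorname{Im}\zeta>0:\ \sum_k\frac{\lambda_k^2}{|\zeta-\lambda_k|^2}<N\Big\}$$
onto the closed upper half plane, and is conformal in the interior. Near $\zeta=1$, write a nonreal boundary point as $\zeta=a+i\sqrt V$. Then
$$(a-1)^2+V=\frac1{N-E(a,V)},\qquad E(a,V)=\sum_{k\ge2}\frac{\lambda_k^2}{(a-\lambda_k)^2+V}.$$

The function $E$ is smooth in a fixed neighborhood of $(1,0)$. For large $N$, the implicit function theorem gives
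$$V(a)=N^{-1}-(a-1)^2+O(N^{-2}),$$
with the error measured in $C^2$. Thus $V\asymp(a_+-a)(a-a_-)$ between two zeros $a_\pm=1\pm(1+o(1))N^{-1/2}$. To the right of $a_+$ the boundary is real, and the corresponding values of $z$ carry no mass.

Along the arc, the real part of (13) is
$$x=\text{const}+2a+\frac1N\sum_{k\ge2}\frac{\lambda_k^2(1-\lambda_k)}{|\zeta-\lambda_k|^2},$$
so $dx/da=2+O(1/N)$. By Stieltjes inversion in (12), the density of $\mu_0$ at $x$ is
$$\frac{\sqrt V}{\pi x}\sum_k\frac{c_k\lambda_k}{|\zeta-\lambda_k|^2}\asymp N\sqrt V.$$
The upper edge $x_+=1+o(1)$ therefore satisfies
$$\mu_0([x_+-d,x_+])\asymp\min\{1,\,N^{3/4}d^{3/2}\}\qquad\text{for all }d>0.$$

After dividing $A$ by $\sqrt{x_+}$, both (R1) and (11) hold uniformly in $N\ge N_0$. Lemma 5 and Result 1 give Result 3. ∎
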